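# Ordinal Bounds for Inductive Inference of Provably Computable Σ₂⁰-Definitions

Claude

*Autonomous unpublished manuscript*

## 1 Brief Summary of Results

Case and Suraj [CS02] constructed a class of computable functions that cannot be inferred by ordinary programs, but can be inferred by Σ₂⁰-definitions. Peano Arithmetic (**PA**) proves that each inferred definition defines a monotone, computable function, yet it proves none of the function's values. We determine how far such a class can be from ordinary inferability.

Our measure is the size of a team of machines that infers the class by ordinary programs. A team has transfinite size when its members count down from an ordinal. The class in [CS02] needs a team of size two. We show that the exact bound is $\varepsilon_0$:

- Every class inferred in the limit by Σ₂⁰-definitions that are **PA**-provably computable is inferred by a team of size $\varepsilon_0$.
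- Some class has all the properties in the theorem of Case and Suraj and defeats every team of smaller size.

If computability must be proved using only $\Sigma_n$-induction, $n\ge1$, the exact bound is the $n$th term of $\omega,\omega^\omega,\omega^{\omega^\omega},\dots$.

We also answer their question about Heyting Arithmetic negatively, for the direct formalization of limits. Excluded middle for $\Sigma_1$ formulas suffices to prove monotonicity in their theorem, and excluded middle for $\Sigma_2$ formulas suffices to prove computability. In each case the standard weaker principles do not suffice.

## 2 Introduction

A Σ₂⁰-definition of a function can be regarded as a program that may revise each output finitely often. We write $\varphi^2_e$ for the function defined by such a program $e$, and $\varphi_p$ for the function computed by an ordinary program $p$. *Monotone* means total and strictly increasing.

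Throughout, **T** is a computably axiomatized extension of **PA** that proves only true arithmetical sentences. Building on [CJS92, BCJS94], Case and Suraj proved the following. The inference criteria are recalled in Section 3.3.

**Theorem 2.1** ([CS02, Theorem 1.3]). *There is a class $\mathcal C$ of monotone computable functions with these properties.*

1. *$\mathcal C\notin\mathbf{Bc}^k$ for every $k\in N$.*
2. *If $\varphi_p$ agrees with a member of $\mathcal C$ infinitely often, then **T** does not prove that $\varphi_p$ is monotone.*
3. *Some machine **LimFin**-identifies $\mathcal C$, and for each of its conjectures $e$ on members of $\mathcal C$:*
   - *(a) **PA** proves that $\varphi^2_e$ is monotone;*
   - *(b) **T** proves no equation $\varphi^2_e(x)=y$;*
   - *(c) **PA** proves that $\varphi^2_e$ is computable.*

References to Clauses 1, 2 and 3a–3c are to this statement.

Clauses 1 and 3c are in tension. The first says that ordinary programs cannot be found, and the second supplies proofs that they exist. In [CS02] those proofs are case distinctions, and only two of the cases occur in the standard model. Accordingly, two machines suffice to infer the class. In the notation of that paper, both recover $n$ from $f(0)=e_2(n)$. One outputs $e_1(n)$, and the other outputs $d(n,x_s)$ for the current stage $s$.

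We ask how much Clause 1 can be strengthened while Clause 3c is retained. The table gives the answer. Here $\omega_1=\omega$ and $\omega_{n+1}=\omega^{\omega_n}$. The intuitionistic theories $\mathbf V_2$ and $\mathbf W_2$, defined in Section 4.3, each lack $\Sigma_2$ excluded middle but together prove it.

| Theory proving computability | Least team size that always suffices |
|---|---|
| $\mathbf V_2$ or $\mathbf W_2$ | $1$ |
| $I\Sigma_n$, $n\geq1$ | $\omega_n$ |
| **PA**, or $\mathbf{HA}+\Sigma_2\text{-LEM}$ | $\varepsilon_0$ |

For $I\Sigma_n$ and **PA**, and one-shot inference, the same ordinals are exact for a second measure. That measure is the ordinal mind change bound needed by a machine with an oracle for the halting problem.

Finite teams and their hierarchy are due to Smith [Smi82], and ordinal counters to Freivalds and Smith [FS93]. Our teams combine the two ideas. Our upper bound applies Kreisel's no-counterexample interpretation [Kre52], read as an exchange of guesses and counterexamples as in [KPT91]. Related work connects limits with fragments of arithmetic [BV05] and studies the induction needed for theorems of learning theory [HJS16]. We know of no earlier upper bound on the difficulty of a class satisfying Clause 3c. Our lower bound extends Smith's diagonalization into the transfinite, in a form that can be verified inside the given theory. It takes from [CS02] the devices that secure Clauses 2 and 3b.

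## 3 Preliminaries

### 3.1 Notation

$N$ is the set of natural numbers, $\mathcal R$ is the class of total computable functions, and $K$ is the halting problem. The letters $\sigma,\rho,\tau$ range over finite sequences, ordered by extension $\subseteq$. The sequence $(f(0),\dots,f(m-1))$ is written $f[m]$. We use a primitive recursive pairing $\langle\cdot,\cdot\rangle$.

Ordinals below $\varepsilon_0$ are coded by their Cantor normal forms. Our theories have symbols for all primitive recursive functions. $I\Sigma_n$ is arithmetic with induction restricted to $\Sigma_n$ formulas. From now on **U** denotes **PA** or some $I\Sigma_n$ with $n\ge1$, and
$$|I\Sigma_n|=\omega_n,\qquad |\mathbf{PA}|=\varepsilon_0 .$$
Thus $|I\Sigma_n|$ is one level below the usual proof-theoretic ordinal of $I\Sigma_n$.

### 3.2 Σ₂⁰-Definitions in Arithmetic

Let $L(e,x,s)=\varphi_e(x,r)$ for the largest $r\le s$ such that $\varphi_e(x,0),\dots,\varphi_e(x,r)$ all halt within $s$ steps. If there is no such $r$, let $L(e,x,s)=0$. Put $\varphi^2_e(x)=\lim_s L(e,x,s)$. The function $L$ is primitive recursive, and $I\Sigma_1$ proves that $\varphi_e^2(x)=\lim_s\varphi_e(x,s)$ whenever $\varphi_e$ is total.

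We fix the direct formalizations:

- $\mathrm{Lim}(e,x,y)$ is $\exists t\,\forall s\ge t\;L(e,x,s)=y$.
- $\mathrm{Tot}(e)$ is $\forall x\exists y\,\mathrm{Lim}(e,x,y)$.
- $\mathrm{Mon}(e)$ is the conjunction of $\mathrm{Tot}(e)$ and $\forall x,x',y,y'\,[x<x'\wedge\mathrm{Lim}(e,x,y)\wedge\mathrm{Lim}(e,x',y')\to y<y']$.
- $\mathrm{Cmp}(e)$ is $\exists p\,B(e,p)$, where $B(e,p)$ is $\forall x\exists y\,[\varphi_p(x){\downarrow}=y\wedge \mathrm{Lim}(e,x,y)]$.

Let $R(e,p,\langle x,t\rangle,s)$ say that $s\ge t$ and that $\varphi_p(x)$ halts within $s$ steps with value $L(e,x,s)$. Both $I\Sigma_1$ and Heyting Arithmetic (**HA**) prove
$$\mathrm{Tot}(e)\;\to\;[\,B(e,p)\leftrightarrow\forall u\exists s\,R(e,p,u,s)\,].\tag{1}$$
For the forward implication take $s$ large. For the converse take $t$ beyond the point at which $L(e,x,\cdot)$ settles.

### 3.3 Criteria of Success

A machine reads $f[0],f[1],\dots$ and outputs conjectures. It succeeds on $f$ under the following criteria.

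- **Ex**: the conjectures converge to an ordinary program for $f$.
- $\mathbf{Bc}^k$: almost all conjectures are ordinary programs computing $f$ with at most $k$ errors [CS83].
- **LimEx**: the conjectures converge to an $e$ with $\varphi^2_e=f$.
- **LimFin**: after an initial wait, the machine makes a single conjecture $e$, and $\varphi^2_e=f$.

Each name also denotes the collection of subclasses of $\mathcal R$ on which some machine succeeds.

**Definition 3.1.** A *team* is a pair of total computable functions $P,O$. On $f$, its member $j\in N$ outputs the programs $P(j,f[m])$ and the ordinals $O(j,f[m])$, for $m=0,1,\dots$. Member $j$ is *appointed on $f$ below $\alpha$* if the ordinals of members $0,\dots,j$ converge to limits satisfying
$$\alpha>\beta_0>\beta_1>\dots>\beta_j .$$
A class is in $\mathbf{Team}_\alpha\mathbf{Ex}$ if some team has, for each $f$ in the class, a member that is appointed on $f$ below $\alpha$ and whose programs **Ex**-identify $f$. We define $\mathbf{Team}_\alpha\mathbf{Bc}^k$ in the same way, and we call $\alpha$ the *size*.

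For finite $\alpha\geq1$ this is Smith's inference by $\alpha$ machines, one of which must succeed. Indeed, only members $j<\alpha$ can be appointed, and constant ordinals appoint them all. In a team of size $\omega$, the first member announces in the limit how many members are needed. Without the ordinals, all of $\mathcal R$ would be inferred by letting member $j$ output $j$.

**Definition 3.2.** A class is in $\mathbf{Ex}_\alpha[K]$ if some machine with oracle $K$ outputs, on each $f$ in the class, finitely many pairs $(p_0,\beta_0),\dots,(p_l,\beta_l)$ with $\alpha>\beta_0>\dots>\beta_l$ and $\varphi_{p_l}=f$.

**Lemma 3.1.** $\mathbf{Ex}_\alpha[K]\subseteq\mathbf{Team}_\alpha\mathbf{Ex}\subseteq\mathbf{Team}_\alpha\mathbf{Bc}^0$.

*Proof.* On $\sigma$, member $j$ simulates the oracle machine for $|\sigma|$ steps, using the part of $K$ enumerated in $|\sigma|$ steps. It outputs the pair numbered $j$, or $(0,0)$ if that pair has not appeared. Every finite part of the true computation is simulated correctly for all long enough $\sigma\subset f$. So member $j\le l$ converges to $(p_j,\beta_j)$. The second inclusion is immediate. □

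### 3.4 Facts from Proof Theory

An *$\alpha$-algorithm* consists of primitive recursive functions start, query, next, rank and result, where rank takes values below $\alpha$. On input $z$, with an oracle $F:N\to N$, it computes
$$c_0=\mathrm{start}(z),\qquad c_{i+1}=\mathrm{next}(c_i,F(\mathrm{query}(c_i))).$$
It outputs $\mathrm{result}(c_i)$ for the first $i$ with $\mathrm{rank}(c_{i+1})\ge\mathrm{rank}(c_i)$.

**Fact 3.1** (the no-counterexample interpretation [Kre52], with bounds and formulation as in [Avi02]). *Let $n\ge2$, let $F$ be a new function symbol allowed in induction formulas, and let $\theta$ be quantifier-free. Suppose $I\Sigma_{n-1}(F)\vdash\forall z\exists w\,\theta(z,w,F)$. Then, for some $\alpha<\omega_n$, there is an $\alpha$-algorithm whose output $w$ satisfies $\theta(z,w,F)$ for every $z$ and every $F$.*

**Fact 3.2** (Gentzen's transfinite induction; see [Som95]). *For each $\gamma<|\mathbf U|$, **U** proves that every nonempty set of ordinals $\le\gamma$ that is $\Sigma_2$-definable with parameters has a least element.*

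For $I\Sigma_1$ the ordinal $\gamma$ is finite, so Fact 3.2 is trivial in that case.

**Fact 3.3** ([Smo73]). *Placing the standard model of arithmetic as a new root below a family of Kripke models of **HA** gives a Kripke model of **HA**.*

**Fact 3.4** ([FK21, Theorem 6.14]). *Every $\Pi_{i+2}$ theorem of **PA** is provable in $\mathbf{HA}+\Sigma_i\text{-LEM}$, where $\Sigma_i\text{-LEM}$ is excluded middle for $\Sigma_i$ formulas.*

## 4 Results

### 4.1 The Upper Bound

**Theorem 4.1.** *Suppose **M** **LimEx**-identifies $\mathcal C\subseteq\mathcal R$, and $\mathbf U\vdash\mathrm{Cmp}(e)$ for each final conjecture $e$ of **M** on a member of $\mathcal C$.*

1. *$\mathcal C\in\mathbf{Team}_{|\mathbf U|}\mathbf{Ex}$.*
2. *If **M** **LimFin**-identifies $\mathcal C$, then $\mathcal C\in\mathbf{Ex}_{|\mathbf U|}[K]$.*
3. *Suppose these final conjectures lie in the range of a primitive recursive $d$ such that $\mathbf U\vdash\forall z\,\mathrm{Cmp}(d(z))$. Then parts 1 and 2 hold with some $\alpha<|\mathbf U|$ in place of $|\mathbf U|$.*

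Part 3 covers the uniform version of Clause 3c, which appears in [CS02, footnote 15].

**Proof of Theorem 4.1.** The main step is the following.

**Claim 4.1.** *Suppose $d$ is primitive recursive and $\mathbf U\vdash\forall z\,\mathrm{Cmp}(d(z))$. There are $\alpha<|\mathbf U|$ and a procedure with oracle $K$ that behaves as follows. On any $e$ in the range of $d$, it outputs finitely many pairs $(p_0,\beta_0),\dots,(p_l,\beta_l)$ with $\alpha>\beta_0>\dots>\beta_l$ and $\varphi_{p_l}=\varphi^2_e$. Such a procedure can be found from a definition of $d$, using $K$.*

*Proof.* The procedure first finds a $z$ with $d(z)=e$. Since **U** is sound, $\varphi^2_e$ is total.

Call $u$ a *counterexample* to $p$ if $\forall s\,\neg R(e,p,u,s)$. This relation is decidable with $K$. By (1), $p$ has no counterexample if and only if $\varphi_p=\varphi^2_e$. To *test $p$ at $\beta$* is to output $(p,\beta)$ and then search for the least counterexample to $p$. It suffices to perform tests at decreasing ordinals in such a way that one of the searches never ends.

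Let $\exists w\,Q(a,w)$ be a standard universal $\Sigma_1$ formula, with $Q$ quantifier-free. For a new function symbol $H$, let Sk be the axiom
$$\forall a,w\,[Q(a,w)\to Q(a,H(a))].$$
Given Sk, every $\Sigma_1$ formula is equivalent to a quantifier-free formula in $H$. Let $H^*(a)$ be the least $w$ with $Q(a,w)$, or $0$ if there is none. Then $H^*$ satisfies Sk and is computable in $K$. Let $G$ be another new function symbol.

*Case 1: **U** is not $I\Sigma_1$.* The given proof lies in some $I\Sigma_n$ with $n\ge2$ and $\omega_n\le|\mathbf U|$. Code $G$ and $H$ by $F(2p)=G(p)$ and $F(2a+1)=H(a)$. The theory $I\Sigma_{n-1}(F)+\mathrm{Sk}$ contains $I\Sigma_n$. So, by (1), $I\Sigma_{n-1}(F)$ proves
$$\forall z\,\exists p,s,a,w\;\big[R(d(z),p,G(p),s)\ \vee\ (Q(a,w)\wedge\neg Q(a,H(a)))\big].\tag{2}$$
Fact 3.1 gives a $\gamma$-algorithm, with $\gamma<|\mathbf U|$, that produces witnesses for (2).

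The correctness of such an algorithm is a $\Pi_1$ property. It says that all ranks are below $\gamma$, and that no finite part of an oracle yields a completed run whose output falsifies the matrix of (2). Hence a correct algorithm with $\gamma<|\mathbf U|$ can be found using $K$.

Run this algorithm on $z$. Answer queries to $H$ by $H^*$. When it asks for $G(p)$ in configuration $c_i$, test $p$ at $1+\mathrm{rank}(c_i)$ and answer with the counterexample found. If it halts with output $(p,s,a,w)$, test this $p$ at $0$. The ordinals used decrease and lie below $\alpha=1+\gamma$.

Suppose every search ended. Choose $G$ to send each tested program to its least counterexample. The run is then a run with the oracle coding $G$ and $H^*$, and its output falsifies both disjuncts of (2). This contradicts correctness.

*Case 2: **U** is $I\Sigma_1$.* Consider the theory with defining equations for all functions primitive recursive in $H$, with quantifier-free induction, and with Sk. It has a universal axiomatization and contains $I\Sigma_1$. By (1) and Herbrand's theorem, it proves a finite disjunction
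$$\bigvee_i R(d(z),p_i,G(p_i),s_i),$$
where $p_i,s_i$ are terms built from $z$, $G$ and its function symbols. Such a disjunction can be found by searching through proofs.

Let $\alpha$ be the finite number of occurrences of $G$ in it. Evaluate its terms from the inside out, interpreting $H$ by $H^*$. Obtain each required value $G(p)$ by testing $p$, using the ordinals $\alpha-1,\alpha-2,\dots$ in turn. If every search ended, the disjunction would be false under an interpretation satisfying the theory, which is impossible. □

Given $e$ with $\mathbf U\vdash\mathrm{Cmp}(e)$, apply Claim 4.1 to the constant function with value $e$. Its last sentence gives a single $K$-procedure that works for all such $e$, with ordinals below $|\mathbf U|$.

For part 2, wait for the conjecture of **M** and run this procedure on it. For part 1, use the simulation of Lemma 3.1, giving the procedure the current conjecture of **M** as input. That input is eventually constant, so the same convergence argument applies. For part 3, use the procedure for $d$ instead. □ (Theorem 4.1)

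### 4.2 The Lower Bound

**Theorem 4.2.** *For each $\alpha<|\mathbf U|$ there are a class $\mathcal C_\alpha$ of monotone computable functions and a primitive recursive $d$ with these properties.*

1. *$\mathcal C_\alpha\notin\mathbf{Team}_\alpha\mathbf{Bc}^k$ for every $k\in N$.*
2. *If $\varphi_p$ agrees with a member of $\mathcal C_\alpha$ infinitely often, then **T** does not prove that $\varphi_p$ is monotone.*
3. *The machine that outputs $f(0)$ **LimFin**-identifies $\mathcal C_\alpha$. Its conjectures on $\mathcal C_\alpha$ are the numbers $d(m)$, and:*
   - *(a) $\mathbf U\vdash\forall m\,\mathrm{Mon}(d(m))$;*
   - *(b) $\mathbf T\nvdash\mathrm{Lim}(d(m),x,y)$ for all $m,x,y\in N$;*
   - *(c) $\mathbf U\vdash\forall m\,\mathrm{Cmp}(d(m))$.*

*Consequently $\mathcal C_{\mathbf U}=\bigcup_{\alpha<|\mathbf U|}\mathcal C_\alpha$ satisfies Theorem 2.1 with **U** in place of **PA**, and it lies outside $\mathbf{Team}_\alpha\mathbf{Bc}^k$ for all $\alpha<|\mathbf U|$ and all $k$.*

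Together with Lemma 3.1, this shows that no part of Theorem 4.1 admits a smaller general bound. That remains so even if team members need only be behaviorally correct up to $k$ errors.

The construction makes a sequence of computable searches. Each search that never ends lowers an ordinal. Thus **U** can prove that the construction is eventually computable, although it cannot say from which point on.

**Proof of Theorem 4.2.** We build one function against each team.

*The opposing team.* For an index $m$, define $(P,O)(j,\sigma)$ as follows. Take the longest $\rho\subseteq\sigma$ such that $\varphi_m(j,\rho')$ halts within $|\sigma|$ steps for all $\rho'\subseteq\rho$, and decode $\varphi_m(j,\rho)$ as a program and an ordinal. If there is no such $\rho$, use $(0,0)$.

This team is primitive recursive, uniformly in $m$. If $\varphi_m$ is itself a team, the delay preserves the limits of its ordinals and the $\mathbf{Bc}^k$-success of its members. So it suffices to defeat these delayed teams.

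*Admissible sequences.* Fix an enumeration of the theorems of **T**. Let $v(x)$ be the maximum of $0$ and the values $\varphi_p(x)$, taken over those $p\le x$ for which "$\varphi_p$ is monotone" appears within $x$ steps. By soundness, $v$ is total. We will not need **U** to prove this.

Given a parameter $e$, call a nonempty $\sigma$ *admissible* if it is strictly increasing, $\sigma(0)=e$, and $v(x){\downarrow}<\sigma(x)$ for $0<x<|\sigma|$. This is a $\Sigma_1$ condition. Let $\sigma^+$ be $\sigma$ extended by one entry, equal to its last entry plus one.

*States.* A state consists of a sequence $\sigma$, a step number $t$, a member $j$, an ordinal $\beta$, a finite set $A$ of members, and a mode. The mode is *open*, *closed* or *idle*. Initially
$$\sigma=(e),\quad t=j=0,\quad\beta=\alpha,\quad A=\emptyset,$$
and the mode is open. Informally, the members below $j$ have been appointed, and $A$ contains those still to be defeated.

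Each state has a task, which seeks a sequence $\tau$. In idle mode the task succeeds at once with $\tau=\sigma^+$. In the other modes it is as follows.

- **Grow**, if $t$ is even. Search for an admissible $\tau\supsetneq\sigma$.
- **Refute $i$**, if $t=2\langle i,r\rangle+1$ and $i\in A$. Search for an admissible $\tau$ and a $\rho$ with $\sigma\subseteq\rho\subsetneq\tau$, such that $\varphi_{P(i,\rho)}(x){\downarrow}\ne\tau(x)$ for more than $|\rho|$ arguments $x<|\tau|$.
- **Move**, if $t=2\langle j,r\rangle+1$ and the mode is open. Search for an admissible $\tau\supsetneq\sigma$ with $O(j,\tau)\ne O(j,\sigma)$.
- In any other case, succeed at once with $\tau=\sigma$.

We will always have $A\subseteq\{0,\dots,j-1\}$, so these cases are disjoint.

A task *fails* if its search never ends. Whether it succeeds or fails, the next state has step number $t+1$. On success, $\sigma$ is replaced by $\tau$. On failure, the changes are as follows.

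- If Grow fails, replace $\sigma$ by $\sigma^+$ and enter idle mode.
- If Refute $i$ fails, remove $i$ from $A$.
- If Move fails, let $\gamma=O(j,\sigma)$. If $\gamma<\beta$, replace $(\beta,A,j)$ by $(\gamma,A\cup\{j\},j+1)$. Otherwise enter closed mode.

These rules define the *run*. The *$s$-run* follows the same rules, except that a search unfinished after $s$ steps is treated as a failure. The state of the $s$-run at step $t$ is primitive recursive in $e,m,s,t$. In either run the sequences are strictly increasing and extend one another. The sequence at step $2x$ has length greater than $x$.

*Ranks.* The rank of a state is
$$2\cdot\beta+|A|+2\ \text{ if open},\qquad |A|+1\ \text{ if closed},\qquad 0\ \text{ if idle}.$$
Success preserves rank, and every failure lowers it. The only case needing comment is an appointment. There $\gamma<\beta$ gives $2\cdot\gamma+2\le2\cdot\beta$, so
$$2\cdot\gamma+(|A|+1)+2<2\cdot\beta+|A|+2 .$$
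All ranks are at most $2\cdot\alpha+2$, which is below $|\mathbf U|$. These elementary properties of runs and ranks are provable in $I\Sigma_1$.

*The definition.* Define a primitive recursive $h(e,m,x,s)$ by two rules.

- (i) If some sentence $\mathrm{Lim}(e,a,b)$, with numerals $a,b$, appears within $s$ steps of the enumeration of **T**, take the first such sentence and output $x+b+1$.
- (ii) Otherwise output $\sigma(x)$, where $\sigma$ is the sequence at step $2x$ of the $s$-run.

The parametric recursion theorem gives a primitive recursive $d$ for which $I\Sigma_1$ proves
$$\varphi_{d(m)}(x,s)=h(d(m),m,x,s)\quad\text{for all }m,x,s .$$
Write $e=d(m)$ and $f_m=\varphi^2_e$. Let $\mathcal C_\alpha=\{f_m: m\in N\}$.

**Claim 4.2.** ***U** proves, for all $m$, both $\mathrm{Mon}(e)$ and $\mathrm{Cmp}(e)$. It also proves that, if rule (i) never applies, then $f_m$ is the union of the sequences in the run.*

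*Proof.* We argue in **U**. If rule (i) ever applies, then $f_m(x)=x+b+1$ for a fixed $b$. This function is monotone and computable. So suppose rule (i) never applies.

Call a state *reached* if it ends a finite initial part of the run. To say this, we assert the existence of one finite object listing the states and the halting computations for the successes. We also assert that none of the searches listed as failures halts. Hence being reached is a $\Sigma_2$ property.

By Fact 3.2, some reached state $q$ has least rank. We show by $\Sigma_1$-induction that, for every $r$, there is a sequence of $r$ consecutive successes starting at $q$. The last state of such a sequence is reached and has the same rank as $q$. If its task failed, a state of smaller rank would be reached. So its task succeeds, which completes the induction.

Thus the run is infinite, and its sequences have a monotone union $g$. An ordinary program with $q$ built in computes $g(x)$: it carries out $2x$ tasks from $q$ and reads entry $x$ of the resulting sequence.

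Fix $x$. Let $s$ exceed the lengths of all halting computations in the first $2x$ steps of the run. The $s$-run agrees with the run through step $2x$, since it sees every success and no failed search ever halts. Therefore $\lim_s h(e,m,x,s)=g(x)$, and $f_m=g$. □

From here on we argue in the standard model.

**Claim 4.3.** *Part 3b holds, part 2 holds, and $f_m(0)=e$.*

*Proof.* If **T** proved some sentence $\mathrm{Lim}(e,a,b)$, then for the first such sentence we would have $f_m(a)=a+b+1\ne b$. This contradicts soundness. So part 3b holds and rule (i) never applies.

Since $v$ is total, every admissible sequence has a proper admissible extension. Hence Grow never fails, idle mode is never entered, and every nonempty initial segment of $f_m$ is admissible. In particular $f_m(0)=e$.

If **T** proves that $\varphi_p$ is monotone, then $\varphi_p(x)\le v(x)<f_m(x)$ for almost all $x$. This gives part 2. □

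**Claim 4.4.** *No member of $(P,O)$ that is appointed on $f_m$ below $\alpha$ $\mathbf{Bc}^k$-identifies $f_m$, for any $k$.*

*Proof.* There are only finitely many failures. Let $j,\beta,A$ have their final values.

Whenever Move fails for a member $i$ at $\sigma$, the value $O(i,\cdot)$ is constant on all initial segments of $f_m$ extending $\sigma$. Hence $\beta=\alpha$ if $j=0$, and otherwise $\beta$ is the limit of the ordinals of member $j-1$.

If the final mode is open, Move succeeds infinitely often for member $j$, so its ordinals do not converge on $f_m$. If the final mode is closed, they converge to an ordinal that is not below $\beta$. In either case, no member $i\ge j$ is appointed below $\alpha$.

Now let $i<j$. At some step $i$ entered $A$.

*Case 1: $i$ remains in $A$.* Then Refute $i$ succeeds infinitely often. So there are arbitrarily long $\rho\subset f_m$ for which the program $P(i,\rho)$ makes more than $|\rho|$ errors on $f_m$.

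*Case 2: $i$ is removed at a state with sequence $\sigma$.* Let $\sigma\subseteq\rho\subset f_m$. Suppose $\varphi_{P(i,\rho)}$ had infinite domain. We could choose $|\rho|+1$ arguments in that domain beyond $\rho$, and extend $\rho$ admissibly with larger values than $\varphi_{P(i,\rho)}$ at all of them. The failed search would then have succeeded. So almost all programs of member $i$ on $f_m$ have finite domain.

In both cases member $i$ fails to $\mathbf{Bc}^k$-identify $f_m$, for every $k$. □

Claims 4.2–4.4 give parts 1–3. The assertion about $\mathcal C_{\mathbf U}$ follows because the same machine identifies every $\mathcal C_\alpha$. □ (Theorem 4.2)

The next consequences do not mention transfinite teams.

**Corollary 4.1.**

1. *For each $n\ge1$, some class satisfies Theorem 2.1 with $I\Sigma_{n+1}$ in place of **PA**, but no machine **LimEx**-identifies it with $I\Sigma_n$-provably computable final conjectures. The class $\mathcal C_{\mathbf{PA}}$ has the latter property for every $n$.*
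2. *Under the hypothesis of Theorem 4.1(3) with $\mathbf U=I\Sigma_1$, a finite team **Ex**-identifies the class. This is false for $I\Sigma_2$.*
3. *Some class satisfies Clauses 1, 2, 3a and 3b, but no machine **LimEx**-identifies it with **PA**-provably computable final conjectures.*

*Proof.* For part 1, apply Theorem 4.1 to $\mathcal C_{\omega_n}$, which is contained in $\mathcal C_{\mathbf{PA}}$. Part 2 follows from Theorem 4.1(3) and the class $\mathcal C_\omega$.

For part 3, run the construction with $\alpha=\varepsilon_0$, adding one notation for this ordinal. In the proof of Claim 4.2, **PA** can show that the run is infinite by ordinary induction on its length. This suffices for $\mathrm{Mon}(e)$ and for the description of $f_m$. In the standard model the ranks still allow only finitely many failures, so $f_m$ is computable. Claims 4.3 and 4.4 are unchanged. The class is therefore outside $\mathbf{Team}_{\varepsilon_0}\mathbf{Ex}$, and Theorem 4.1 applies. □

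### 4.3 The Role of Excluded Middle

The fourth open question of [CS02] asks whether **HA** can replace **PA** in Clause 3a. That paper observes that the existence property of **HA** rules out this replacement in Clause 3c. We locate both clauses in the hierarchy of classical principles of [ABHK04]. The formalizations of Section 3.2 matter here; we make no claim about their double-negation translations.

For $i\in\{1,2\}$, define two extensions of $\mathbf{HA}+\Sigma_{i-1}\text{-LEM}$.

- $\mathbf V_i$ adds $\neg\neg S\to S$ and $\neg(S\wedge S')\to\neg S\vee\neg S'$, for all $\Sigma_i$ formulas $S,S'$. These are $\Sigma_i$ double negation elimination and $\Sigma_i$-LLPO.
- $\mathbf W_i$ adds $(X\to Y)\vee(Y\to X)$, for all formulas $X,Y$.

Taking $Y=\neg X$ shows that $\mathbf W_i$ proves $\neg X\vee\neg\neg X$. Hence $\mathbf W_i$ proves $\Pi_i$ excluded middle, and $\mathbf V_i$ and $\mathbf W_i$ together prove $\Sigma_i\text{-LEM}$.

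**Theorem 4.3.**

1. *If $\mathbf V_1$ or $\mathbf W_1$ proves $\mathrm{Tot}(e)$, then **PA** proves every true equation $\varphi^2_e(x)=y$. So Clause 3a with either theory contradicts Clause 3b.*
2. *If $\mathbf V_2$ or $\mathbf W_2$ proves $\mathrm{Cmp}(e)$, and $\varphi^2_e$ is monotone, then $\varphi^2_e$ has an ordinary program that **PA** proves monotone. Moreover, every class **LimEx**-identified with final conjectures provably computable in $\mathbf V_2$ or $\mathbf W_2$ is in **Ex**. So Clause 3c with either theory contradicts each of Clauses 1 and 2.*
3. *The class $\mathcal C_{\mathbf{PA}}$ satisfies Clause 3a with $\mathbf{HA}+\Sigma_1\text{-LEM}$, and Clause 3c with $\mathbf{HA}+\Sigma_2\text{-LEM}$.*

Part 1 answers the question negatively. It also answers the version for [CS02, Theorem 1.4], which has the same Clause 3.

**Proof of Theorem 4.3.** Let $\Gamma_1$ be empty, and let $\Gamma_2$ be the set of true $\Pi_1$ sentences. The next claim is a bounded existence property, of the kind used for separations in [ABHK04]. We prove it by Smoryński's method.

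**Claim 4.5.** *If $\mathbf V_i$ or $\mathbf W_i$ proves a sentence $\exists z\,X(z)$, then $\mathbf{PA}+\Gamma_i\vdash\exists z\le b\,X(z)$ for some $b\in N$.*

*Proof.* Suppose there is no such $b$. By compactness, some model $\mathfrak M$ of $\mathbf{PA}+\Gamma_i$ satisfies $\neg X(n)$ for every standard $n$.

Form two Kripke models, each with the standard model $\mathfrak N$ at its root. The *chain* has one terminal node, $\mathfrak M$. The *fork* has two terminal nodes, $\mathfrak M$ and a copy of $\mathfrak N$. Both force **HA**, by Fact 3.3. Neither root forces $\exists z\,X(z)$, since a witness would be standard and would persist to $\mathfrak M$.

It remains to show that the chain forces $\mathbf W_i$ and the fork forces $\mathbf V_i$. Forcing at terminal nodes is classical truth, so we need only check instances with standard parameters at the root.

Every $\Sigma_i$ sentence true in $\mathfrak N$ is true in $\mathfrak M$, and the root forces it. For $i=2$ this uses $\mathfrak M\models\Gamma_2$. Also for $i=2$, a false $\Sigma_1$ sentence is false at every node. Thus both models force $\Sigma_{i-1}\text{-LEM}$.

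The chain is linearly ordered, so it forces $(X\to Y)\vee(Y\to X)$ for all $X,Y$.

In the fork, suppose the root forces $\neg\neg S$. Then $S$ holds in the terminal copy of $\mathfrak N$, so the root forces $S$. Next suppose the root forces $\neg(S\wedge S')$. One of the two sentences, say $S$, is false in $\mathfrak M$. It is then false in $\mathfrak N$ as well, so the root forces $\neg S$. □

*Part 1.* Fix $x$. By Claim 4.5, for some $b$,
$$\mathbf{PA}\vdash\exists t\le b\,\exists y\,\forall s\ge t\;L(e,x,s)=y .$$
Hence **PA** proves $\mathrm{Lim}(e,x,y)$ for the number $y=L(e,x,b)$.

*Part 2.* Let $f=\varphi^2_e$. By Claim 4.5, for some $b$,
$$\mathbf{PA}+\Gamma_2\vdash\exists p\le b\;B(e,p).\tag{3}$$
Let $I=\{p\le b:\varphi_p=f\}$. For each $p\le b$ outside $I$, choose $x$ with $\varphi_p(x)\ne f(x)$. There are true $\Pi_1$ sentences saying that $\varphi_p(x)$ never outputs $f(x)$, and that $L(e,x,s)=f(x)$ beyond a specified stage. Together they refute $B(e,p)$. Consequently there is one true $\Pi_1$ sentence $\pi$ such that $\mathbf{PA}+\pi$ proves that some program in $I$ is total.

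Define $g(x)$ by running all the computations $\varphi_p(x)$, $p\in I$, in parallel with a search for a counterexample to $\pi$. Return the first value obtained, or $0$ if a counterexample comes first. **PA** proves that $g$ is total, and in fact $g=f$. Put
$$g'(0)=g(0),\qquad g'(x+1)=\max\{g'(x)+1,\ g(x+1)\}.$$
**PA** proves that $g'$ is monotone. If $f$ is monotone, then $g'=f$.

For the assertion about **Ex**, note that (3) is a condition on $(e,b)$ that is enumerable in $K$. So, from conjectures converging to $e$, a machine can compute in the limit a number $b$ satisfying (3). By soundness, $f$ has a program at most $b$.

Now use the amalgamation method of [FW79]. Keep the set of programs at most the current guess for $b$ that have not yet been seen to contradict the data. Conjecture the program that runs them in parallel and returns the first answer. The set converges to $\{p\le b:\varphi_p\subseteq f\}$, which contains a program for $f$. So the conjectures converge to a program for $f$.

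*Part 3.* The sentence $\mathrm{Tot}(e)$ is $\Pi_3$. Under $\Sigma_1\text{-LEM}$, the other conjunct of $\mathrm{Mon}(e)$ is equivalent to a $\Pi_2$ sentence. Fact 3.4 with $i=1$ gives the first assertion.

By (1), $\mathrm{Cmp}(e)$ is equivalent in **HA** to the conjunction of $\mathrm{Tot}(e)$ and a $\Sigma_3$ sentence. Fact 3.4 with $i=2$ gives the second assertion. □ (Theorem 4.3)

## 5 Open Questions

1. Theorem 4.1 gives a necessary condition for identification by **PA**-provably computable definitions. Is there an exact characterization that does not mention proofs?
2. What is the optimal team size for $\Sigma_2$-collection, which lies between $I\Sigma_1$ and $I\Sigma_2$? Does uniform provability there imply inference by a finite team?
3. Are there natural intuitionistic theories whose optimal team size is finite and greater than one?
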